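\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof of the Exact Rank-Space KL Projection Theorem:
Application to Feasible Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Hu's theorem that the
Kullback--Leibler (KL) projection onto two $r$-column factors with
prescribed row sums and equal column sums is found by minimizing a strictly
convex function of $r-1$ variables. The proof writes both scaled factors in
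one formula, then differentiates it and sums it. Differentiation shows that
the Hessian is the Laplacian of a complete graph. Summation gives one
identity that yields coercivity of the dual and the existence, form, and
uniqueness of the projection. No Karush--Kuhn--Tucker (KKT) conditions,
boundary analysis, or duality theorem are used. As a separate application,
we reprove Hu's convergence theorem for doubly stochastic clustering with
explicit constants and without its assumption that the latent masses stay
away from zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A low-rank coupling can be stored as $W=U\diag(g)^{-1}V^\top$, where the
nonnegative factors $U$ and $V$ have prescribed row sums and a common vector
$g$ of column sums. This representation is used in optimal
transport~\cite{Forrow2019,Scetbon2021,Jawanpuria2026} and in doubly
stochastic clustering~\cite{Hu2026}. A multiplicative gradient step breaks
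the constraints, and a KL projection restores them. The main theorem of
Hu~\cite[Theorem~1]{Hu2026} reduces this projection, for factors of sizes
$n\times r$ and $m\times r$, to the minimization of an explicit potential
$\psi$ in $r-1$ variables.

The delicate part is the link between the potential and the projection,
because the KL objective is not differentiable where an entry vanishes.
After analyzing $\psi$, the proof in~\cite{Hu2026} starts again on the primal
side. It takes a minimizer, constructs a positive feasible point, and
excludes zero entries by an infinite directional derivative. It then
introduces $n+m+r$ multipliers, eliminates $n+m$ of them, and appeals to
strict convexity of the KL objective for uniqueness.

All of these steps can be dropped. Stack the two factors, and let $s$ equal
$+1$ on the rows of the first and $-1$ on the rows of the second. Let
$\bar X$ be the matrix to be projected and $X(z)$ its scaling by the dual
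variable $z$. Every $Y\ge0$ with the prescribed row sums satisfies
\begin{equation}
\label{eq:identity}
\KL(Y\|\bar X)-\KL(Y\|X(z))=s^\top Yz-\psi(z)+\kappa
\end{equation}
for a constant $\kappa$. If each factor of $Y$ is concentrated in one column,
\eqref{eq:identity} shows that $\psi$ is coercive modulo constant shifts. If
$Y$ is feasible, then $s^\top Y=0$, so \eqref{eq:identity} shows that
$\bar X$ and $X(z)$ have the same projection. At the minimum of $\psi$, the
matrix $X(z)$ is feasible and is therefore its own projection.

This paper makes two contributions.
\begin{itemize}[leftmargin=1.25em]
\item \textbf{A two-step proof of the whole projection theorem.}
Theorem~\ref{thm:projection} contains every assertion
of~\cite[Theorem~1]{Hu2026} under the same hypotheses. Its proof needs only
elementary calculus and the inequality $t\log t-t+1\ge0$.
\item \textbf{Descent without a latent-mass condition.}
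Theorem~\ref{thm:descent} gives the conclusions of~\cite[Theorem~2]{Hu2026}
without a lower bound on $g$. The step-size bound is explicit and does not
depend on $n$ or $r$.
\end{itemize}

Section~\ref{sec:method} states the results and outlines the arguments.
Appendix~\ref{app:projection} is the complete proof of the projection
theorem. Appendix~\ref{app:descent} proves the application and is not needed
for the first proof.

\section{Related Work}
\label{sec:related}
\subsection{Low-rank transport and entropic barycenters}
Factored couplings were introduced by Forrow et al.~\cite{Forrow2019} and
optimized by mirror descent in~\cite{Scetbon2021}. Jawanpuria and
Mishra~\cite{Jawanpuria2026} use the projection studied here as a retraction
and analyze it through its KKT system.

The projection is also an entropic barycenter problem for two
measures~\cite{Benamou2015}. For a common square kernel, Cuturi and
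Peyr\'e~\cite[Sections~2.2 and~3.1]{CuturiPeyre2016} obtained the
corresponding smooth dual, with its gradient and Hessian, from first-order
conditions and Fenchel--Rockafellar duality. Pan et al.~\cite{Pan2026} derive
a related dual from the minimax theorem and identify the nullspace of its
Hessian.

\subsection{Information projections and matrix scaling}
The closest antecedent of our argument is Csisz\'ar's observation that a
feasible exponential tilt of the reference is its information projection and
satisfies a Pythagorean identity~\cite[Section~3]{Csiszar1975}.
Identity~\eqref{eq:identity} is the Gibbs variational identity applied row by
row, and its use at feasible $Y$ is Csisz\'ar's argument. That argument needs
a feasible tilt, which his general theory obtains by first constructing the
projection and studying its density. Here the same identity supplies the
tilt, because we also apply it to infeasible $Y$.

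Finding a scaling by minimizing a potential goes back at least to Marshall
and Olkin~\cite{MarshallOlkin1968} and Djokovi\'c~\cite{Djokovic1970};
see~\cite[Section~3]{Idel2016}. Laplacian Hessians are familiar from
second-order methods for scaling and balancing~\cite{Cohen2017}.
Table~\ref{tab:routes} compares the routes.

\begin{table*}[t]
\centering
\caption{How the closest arguments identify a KL projection with a scaling.
The first two rows concern related settings and do not state all of
Theorem~\ref{thm:projection}.}
\label{tab:routes}
\small
\begin{tabular}{p{3.2cm}p{6.2cm}p{6.8cm}}
\toprule
Argument & Why a feasible scaling exists & Why it is the unique projection\\
\midrule
Csisz\'ar~\cite{Csiszar1975}
& existence of the projection, then analysis of its support and density
& Pythagorean identity\\
Cuturi--Peyr\'e~\cite{CuturiPeyre2016}
& read off from a dual solution, whose existence is not argued separately
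& first-order conditions, Fenchel--Rockafellar duality, primal strict
convexity\\
Hu~\cite{Hu2026}
& separate log-sum-exp estimate
& primal existence, exclusion of zero entries, KKT equations, primal strict
convexity\\
\textbf{This paper}
& \eqref{eq:identity} with one column per factor
& \eqref{eq:identity} with $Y$ feasible\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Mirror descent and relative smoothness}
Comparing the curvature of an objective with that of the mirror map is the
method of relative smoothness~\cite{Bauschke2017,Lu2018}. Scetbon et
al.~\cite{Scetbon2021} apply it to factored couplings, with the symmetrized
KL stationarity measure that appears below. Their analysis, the multimarginal
one in~\cite{ClementCottuz2026}, and the clustering one in~\cite{Hu2026} all
work with a positive lower bound on $g$. We keep the descent and summation
scheme of~\cite{Scetbon2021,Hu2026} and replace the curvature estimate.

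\section{Proposed Approach}
\label{sec:method}

\subsection{Shared-marginal factors as one signed matrix}
Fix $a\in\R_{++}^n$ and $b\in\R_{++}^m$ with the same sum $M$, and references
$\bar U\in\R_{++}^{n\times r}$ and $\bar V\in\R_{++}^{m\times r}$. Let $\C$
consist of the pairs $U,V\ge0$ with $U\ones=a$, $V\ones=b$, and
$U^\top\ones=V^\top\ones$. The projection problem is
\begin{equation}
\label{eq:problem}
\min_{(U,V)\in\C}\ \KL(U\|\bar U)+\KL(V\|\bar V).
\end{equation}
For $Y\ge0$ and $X>0$ we use
\[
\KL(Y\|X)=\sum_{i,j}\Big(Y_{ij}\log\frac{Y_{ij}}{X_{ij}}-Y_{ij}+X_{ij}\Big),
\]
with $0\log0=0$. Omitting the linear terms would change the objective
in~\eqref{eq:problem} only by a constant. On $[0,\infty)$, the function
$t\log t-t+1$ is nonnegative and vanishes only at $t=1$. Hence
\begin{equation}
\label{eq:gibbs}
\KL(Y\|X)\ge0,\quad\text{with equality iff }Y=X.
\end{equation}

Write $\bar u_i,\bar v_\ell$ for the rows of the references. For
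$z\in\R^r$, the potential of~\cite{Hu2026} is
\[
\psi(z)=\sum_i a_i\log(\bar u_i^\top e^{z})
+\sum_\ell b_\ell\log(\bar v_\ell^\top e^{-z}).
\]
The factors $U(z)$ and $V(z)$ are $\bar U\diag(e^z)$ and
$\bar V\diag(e^{-z})$ with their rows rescaled to have sums $a$ and $b$.

We identify a pair with the $(n+m)\times r$ matrix obtained by stacking it,
and put
\[
\bar X=\begin{bmatrix}\bar U\\ \bar V\end{bmatrix},\qquad
w=\begin{bmatrix}a\\ b\end{bmatrix},\qquad
s=\begin{bmatrix}\ones_n\\ -\ones_m\end{bmatrix}.
\]
Then $s^\top w=0$, and \eqref{eq:problem} minimizes $\KL(Y\|\bar X)$ over
\[
\C=\{Y\ge0:\ Y\ones=w,\ s^\top Y=0\}.
\]
With $f_i(z)=\log\sum_j\bar X_{ij}e^{s_iz_j}$, we have $\psi=\sum_iw_if_i$.
The stack $X(z)$ of $U(z)$ and $V(z)$ is given by
\begin{equation}
\label{eq:scaling}
\log\frac{X_{ij}(z)}{\bar X_{ij}}=\log w_i+s_iz_j-f_i(z).
\end{equation}

\subsection{Exact rank-space KL projection}

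\begin{theorem}[Hu's projection theorem]
\label{thm:projection}
For $z\in\R^r$, write $U=U(z)$, $V=V(z)$, $c_U=U^\top\ones$, and
$c_V=V^\top\ones$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The derivatives of the potential are
\begin{align*}
\nabla\psi(z)={}&c_U-c_V,\\
\nabla^2\psi(z)={}&\diag(c_U)-U^\top\diag(a)^{-1}U\\
&+\diag(c_V)-V^\top\diag(b)^{-1}V.
\end{align*}
When $a=b=\ones$, the subtracted terms are $U^\top U$ and $V^\top V$.
\item The Hessian is positive semidefinite with nullspace
$\operatorname{span}\{\ones\}$, and $\psi(z+c\ones)=\psi(z)$ for all
$c\in\R$.
\item On the subspace $z_r=0$, the potential is strictly convex and coercive,
and it has exactly one minimizer $z^\star$.
\item The pair $(U(z^\star),V(z^\star))$ solves \eqref{eq:problem}, and no
other pair does.
\item The projection is thus determined by $r-1$ unknowns. Forming the
Hessian takes $O((n+m)r^2)$ operations, and solving the reduced Newton system
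takes $O(r^3)$. A Hessian--vector product takes $O((n+m)r)$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
Differentiating \eqref{eq:scaling} gives (i) and shows that the Hessian is a
Laplacian with positive weights. This gives (ii) and strict convexity.
Summing \eqref{eq:scaling} against $Y$ gives \eqref{eq:identity}, and the two
choices of $Y$ described in the introduction give coercivity and (iv). The
details are in Appendix~\ref{app:projection}.

Put $X^\star=X(z^\star)$. Comparing \eqref{eq:identity} at $z=z^\star$ for
any $Y\in\C$ and for $X^\star$ also gives the Pythagorean identity
\begin{equation}
\label{eq:pythagoras}
\KL(Y\|\bar X)-\KL(X^\star\|\bar X)=\KL(Y\|X^\star).
\end{equation}

\begin{remark}[Attribution]
Theorem~\ref{thm:projection} is due to Hu, and the Gibbs identity is
classical. Our derivative calculation is the one in~\cite{Hu2026}, done once
for both factors, and our coercivity bound has the same form as the bound
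there. The simplification is that this bound and the entire primal argument
become two substitutions into one identity.
\end{remark}

\subsection{Feasible mirror descent}
\label{sec:descent}
Now let $m=n$ and $a=b=\ones$. Fix a nonnegative $n\times n$ matrix $A$, a
set $\Omega$ of observed entries, a weight $\mu\ge0$, and a symmetric matrix
$L_a$ with $0\preceq L_a\preceq I$. For a positive stack $X$ of $U$ and $V$,
put $g=\frac12X^\top\ones$ and $W=U\diag(g)^{-1}V^\top$. The clustering
objective of~\cite{Hu2026} is
\[
\Phi(X)=\frac12\sum_{(i,\ell)\in\Omega}(W_{i\ell}-A_{i\ell})^2
+\frac\mu2\operatorname{tr}(V^\top L_aV).
\]

Fix $\bar\eta>0$ and $\rho,\sigma\in(0,1)$. At a positive $X\in\C$ with
gradient $G=\nabla\Phi(X)$, the algorithm computes
\begin{equation}
\label{eq:step}
X^+=\arg\min_{Y\in\C}\ \big\{\eta\langle G,Y\rangle+\KL(Y\|X)\big\}
\end{equation}
for $\eta=\bar\eta,\rho\bar\eta,\rho^2\bar\eta,\dots$, and accepts the first
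trial with
\begin{equation}
\label{eq:test}
\begin{aligned}
\Phi(X^+)\le{}&\Phi(X)+\langle G,X^+-X\rangle\\
&+\frac{1-\sigma}{\eta}\KL(X^+\|X).
\end{aligned}
\end{equation}
Denote the iterates by $X^k$ and the accepted step sizes by $\eta_k$. Define
\begin{align*}
\Delta_k&=\eta_k^{-2}\big[\KL(X^{k+1}\|X^k)+\KL(X^k\|X^{k+1})\big],\\
\Lambda&=1+\mu+\max\{1,\max_{i,\ell}A_{i\ell}\},\\
\eta_{\min}&=\min\{\bar\eta,\ \rho(1-\sigma)/\Lambda\}.
\end{align*}

\begin{lemma}[Relative smoothness without a mass bound]
\label{lem:smooth}
All positive $X,Y\in\C$ satisfy
\[
\Phi(Y)\le\Phi(X)+\langle\nabla\Phi(X),Y-X\rangle+\Lambda\KL(Y\|X).
\]
\end{lemma}

\begin{theorem}[Descent without a mass condition]
\label{thm:descent}
Let $X^0\in\C$ be positive, and let \eqref{eq:step} be solved exactly.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Each line search terminates, with $\eta_{\min}\le\eta_k\le\bar\eta$.
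\item Each $X^k$ is positive and lies in $\C$, and
\begin{multline*}
\eta_k\big[\Phi(X^k)-\Phi(X^{k+1})\big]\\
\ge\sigma\KL(X^{k+1}\|X^k)+\KL(X^k\|X^{k+1}).
\end{multline*}
\item The values $\Phi(X^k)$ converge, and
$\sum_k\|X^{k+1}-X^k\|_F^2<\infty$.
\item We have $\Delta_k\to0$. If $\Phi_{\inf}\ge0$ is the infimum of $\Phi$
over feasible points with $g>0$, then for all $N\ge1$,
\[
\min_{0\le k<N}\Delta_k\le\frac{\Phi(X^0)-\Phi_{\inf}}{\sigma\eta_{\min}N}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
By Lemma~\ref{lem:smooth}, every trial with $\eta\le(1-\sigma)/\Lambda$ is
accepted. Identity~\eqref{eq:pythagoras} evaluates the linear term
in~\eqref{eq:test}, which gives (ii). The rest follows by telescoping; see
Appendix~\ref{app:descent}.

\begin{corollary}[Positive accumulation points]
\label{cor:kkt}
If $X^\infty$ is a positive accumulation point of the iterates, then
$X^\infty\in\C$ and
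$\nabla\Phi(X^\infty)+y\ones^\top+s\lambda^\top=0$ for some $y\in\R^{2n}$ and
$\lambda\in\R^r$. That is, $X^\infty$ is a KKT point of $\Phi$ on $\C$.
\end{corollary}

\section{Discussion}
The proof of Theorem~\ref{thm:projection} never differentiates the primal
objective, so competitors with zero entries need no special treatment. Its
only first-order condition is that the gradient of a smooth function vanishes
at an unconstrained minimum. Even the nonemptiness of $\C$ and the positivity
of the projection come out as conclusions.

Theorem~\ref{thm:descent} does not say that the latent masses stay away from
zero. It says that the descent guarantees hold whether or not they do. Two
restrictions of~\cite{Hu2026} remain: projections are exact, and the KKT
conclusion covers only positive accumulation points.

\section{Conclusion}
The rank-space projection theorem follows from differentiating and summing
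the scaling formula~\eqref{eq:scaling}. The summed identity replaces the
coercivity estimate, the boundary argument, and the multiplier calculation.
Together with a direct curvature bound, it also gives the convergence theorem
for the clustering algorithm without a latent-mass assumption.

\appendices

\section{Proof of the projection theorem}
\label{app:projection}
\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Write $X=X(z)$. By construction, $X>0$ and $X\ones=w$.

\textbf{Step 1: differentiate.}
We have $\partial_kf_i=s_iX_{ik}/w_i$, so \eqref{eq:scaling} gives
$\partial_kX_{ij}=s_iX_{ij}(\delta_{jk}-X_{ik}/w_i)$. Since $s_i^2=1$,
\[
\nabla\psi=X^\top s,\qquad \nabla^2\psi=\diag(X^\top\ones)-S,
\]
where $S=X^\top\diag(w)^{-1}X$. This is (i). Shift invariance holds because
$\ones^\top\nabla\psi=w^\top s=0$. The matrix $S$ is symmetric, has positive
entries, and satisfies $S\ones=X^\top\ones$. Therefore
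\[
x^\top\nabla^2\psi\,x=\sum_{j<k}S_{jk}(x_j-x_k)^2,
\]
which is positive unless $x$ is constant. This proves (ii) and strict
convexity on $z_r=0$.

\textbf{Step 2: sum.}
Let $Y\ge0$ satisfy $Y\ones=w$. Multiplying \eqref{eq:scaling} by $Y_{ij}$
and summing over $i,j$ gives \eqref{eq:identity}:
\[
\KL(Y\|\bar X)-\KL(Y\|X)=s^\top Yz-\psi(z)+\kappa,
\]
with $\kappa=\sum_iw_i\log w_i+\sum_{i,j}\bar X_{ij}-2M$.

First let $Y$ carry all of $a$ in column $j$ and all of $b$ in column $k$.
By \eqref{eq:gibbs}, the identity gives $\psi(z)\ge M(z_j-z_k)-C$, where $C$
is the largest value of $\KL(Y\|\bar X)-\kappa$ over these $r^2$ matrices.
Hence $\psi(z)\ge M\|z\|_\infty-C$ on $z_r=0$, and (iii) follows. By shift
invariance, $z^\star$ minimizes $\psi$ on all of $\R^r$. Thus
$X(z^\star)^\top s=\nabla\psi(z^\star)=0$, so $X(z^\star)\in\C$.

Now let $Y\in\C$, so that $s^\top Y=0$. The identity becomes
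\[
\KL(Y\|\bar X)=\KL(Y\|X(z^\star))+\kappa-\psi(z^\star).
\]
By \eqref{eq:gibbs}, this is smallest exactly when $Y=X(z^\star)$, which
proves (iv).

For (v), forming $X$ or applying $X$ or $X^\top$ to a vector costs
$O((n+m)r)$. Forming $S$ costs $O((n+m)r^2)$, and a Cholesky solve with the
positive definite reduced Hessian costs $O(r^3)$.
\end{proof}

\section{Proofs of the descent results}
\label{app:descent}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Evaluate $U,V,g,W,\Phi$ along the positive feasible segment
$X_t=X+t(Y-X)$, $0\le t\le1$, and let primes denote derivatives in $t$. Put
\[
Q=\frac{d^2}{dt^2}\KL(X_t\|X)
=\sum_{i,j}\frac{(U_{ij}')^2}{U_{ij}}
+\sum_{\ell,j}\frac{(V_{\ell j}')^2}{V_{\ell j}}.
\]
It suffices to show that $\Phi''\le\Lambda Q$. Indeed,
$h(t)=\Lambda\KL(X_t\|X)-\Phi(X_t)$ is then convex, and
$h(1)\ge h(0)+h'(0)$ is the claim.

Write $W_{i\ell}=\sum_jT_{i\ell j}$ with $T_{i\ell j}=U_{ij}V_{\ell j}/g_j$,
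and set
\[
\gamma_j=\frac{g_j'}{g_j},\qquad
\alpha_{ij}=\frac{U_{ij}'}{U_{ij}}-\gamma_j,\qquad
\beta_{\ell j}=\frac{V_{\ell j}'}{V_{\ell j}}-\gamma_j.
\]
We suppress indices, and unmarked sums run over $i,\ell,j$. Since $U,V,g$ are
affine in $t$, differentiating $T_{i\ell j}g_j=U_{ij}V_{\ell j}$ twice gives
\[
T'=T(\alpha+\beta+\gamma),\qquad T''=2T\alpha\beta.
\]
Both factors have column sums $g$. Hence $\sum_\ell T=U_{ij}$,
$\sum_iT=V_{\ell j}$, and $\sum_iT\alpha=\sum_\ell T\beta=0$. So the cross
terms $\sum T\alpha\beta$, $\sum T\alpha\gamma$, and $\sum T\beta\gamma$
vanish, and
\begin{align*}
Q&=\sum T\big[(\alpha+\gamma)^2+(\beta+\gamma)^2\big]\\
&=\sum T(\alpha^2+\beta^2+2\gamma^2).
\end{align*}
The rows of $V$ and $W$ sum to one, so their entries lie in $[0,1]$. Thus
$\|V'\|_F^2\le Q$. By Cauchy--Schwarz in $j$, and by
$2|\alpha\beta|\le\alpha^2+\beta^2$,
\begin{align*}
\|W'\|_F^2&\le\sum T(\alpha+\beta+\gamma)^2\\
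&=\sum T(\alpha^2+\beta^2+\gamma^2)\le Q,\\
\sum_{i,\ell}|W_{i\ell}''|&\le\sum T(\alpha^2+\beta^2)\le Q.
\end{align*}
Finally, $|W_{i\ell}-A_{i\ell}|\le\max\{1,A_{i\ell}\}$ and $L_a\preceq I$, so
\begin{align*}
\Phi''={}&\sum_{(i,\ell)\in\Omega}
\big[(W_{i\ell}')^2+(W_{i\ell}-A_{i\ell})W_{i\ell}''\big]\\
&+\mu\operatorname{tr}\big((V')^\top L_aV'\big)\le\Lambda Q.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Let $X\in\C$ be positive. The objective in \eqref{eq:step} differs by a
constant from $\KL(Y\|\bar X)$, where $\bar X_{ij}=X_{ij}e^{-\eta G_{ij}}$.
By Theorem~\ref{thm:projection}, every trial $X^+$ is well defined, positive,
and feasible. By Lemma~\ref{lem:smooth}, it passes \eqref{eq:test} whenever
$\eta\le(1-\sigma)/\Lambda$. An accepted step size is either $\bar\eta$ or
$\rho$ times a rejected one, which proves (i).

With this reference and $Y=X$, identity \eqref{eq:pythagoras} reads
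\[
\eta\langle G,X-X^+\rangle=\KL(X^+\|X)+\KL(X\|X^+).
\]
Substituting into \eqref{eq:test} proves (ii). In particular,
$\Phi(X^k)-\Phi(X^{k+1})\ge\sigma\eta_{\min}\Delta_k$. The values $\Phi(X^k)$
therefore decrease to a limit, and
\[
\sigma\eta_{\min}\sum_{k\ge0}\Delta_k\le\Phi(X^0)-\Phi_{\inf},
\]
which gives (iv). For $x,y\in(0,1]$ we have $(x-y)^2\le(x-y)\log(x/y)$.
Summing over entries gives $\|X^{k+1}-X^k\|_F^2\le\bar\eta^2\Delta_k$, which
completes (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
The set $\C$ is closed, so $X^\infty\in\C$. By \eqref{eq:scaling}, with
logarithms taken entrywise,
\[
\nabla\Phi(X^k)+\eta_k^{-1}\big(\log X^{k+1}-\log X^k\big)
\]
lies in the linear space of matrices $y\ones^\top+s\lambda^\top$. Along a
subsequence with $X^k\to X^\infty>0$, the second term tends to zero by
Theorem~\ref{thm:descent}(i) and (iii). The space is closed, so it contains
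$\nabla\Phi(X^\infty)$.
\end{proof}

\end{document}
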